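# Latency of Multi-Confirmation Blockchain Radio Access Networks: The Cost of a Confirmation and an Exact Steady State for Short Sessions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a blockchain radio access network (B-RAN), a request collects $N$ block confirmations and then queues for an access link. The standard Markov model of this workflow has $N+1$ unbounded coordinates. Its latency is usually obtained by solving the case $N=1$ and adding one mean block time per further confirmation. We prove that this rule is wrong in every stable configuration: each further confirmation costs strictly more, and the wait for a link increases with $N$ to an explicit limit. We then solve the model in the short-session limit, where the mean service time is negligible compared with the block time. For every $N\ge2$, every number of links and every traffic intensity below one, the limiting steady state is a rapidly convergent series of $N\times N$ determinants. This gives explicit formulas for the limiting latency distribution and its mean. For sessions of any length, the mean formula gives two-sided bounds, whose gap is one mean service time in the large-network limit. In heavy traffic with many confirmations, the usual rule can understate the latency by a factor approaching $e/(e-1)$.

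## I. Introduction

B-RAN lets mutually distrustful providers pool their access links by recording access contracts on a blockchain [1]. A provider that waits for more confirmations is better protected against a rewritten history, but its clients wait longer. To choose the number $N$ of confirmations, one must know how much longer.

Ling, Le, Wang, Ding and Gao [2] modeled B-RAN as an $(N+1)$-dimensional Markov chain. They solved it numerically for $N=1$. For larger $N$ they added the mean duration of the extra confirmations, which gives the *linear rule*

$$\mathsf L(N,\Phi)=\mathsf L(1,\Phi)+(N-1)T^b. \tag{1}$$

Here $\mathsf L$ is the mean latency, $\Phi$ the network configuration and $T^b$ the mean block time. Their latency-security trade-off rests on (1), and later B-RAN models treat the extra confirmations in the same way [3], [4]. Other blockchain queuing studies, such as [5]–[7], concern the ledger's own transaction queue.

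The difficulty is that a long block interval both collects a large batch of requests and gives the links time to drain. For $N=1$ the batch arrives right after that interval. Single-server queues with this dependence were solved by Conolly [8], Cidon *et al.* [9], and Borst, Boxma and Combé [10]. For general $N$ the batch arrives $N-1$ intervals later, and the latency involves the maximum of a moving sum with drift. For the Gaussian analogue, Shepp [11] and Noonan and Zhigljavsky [12] obtained finite-horizon formulas as multiple integrals of determinants, whose dimension grows with the horizon. We know of no steady-state solution of the queue for $N\ge2$.

Three questions therefore remain. 1) Is (1) correct? 2) What is the latency distribution for general $N$? 3) How do the answers change the trade-off with security? Our contributions are as follows.

- For every stable configuration and every $N$, we prove $\mathsf L(N+1,\Phi)>\mathsf L(N,\Phi)+T^b$ and find the limit of $\mathsf L(N,\Phi)-NT^b$ (Theorem 1).
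- We identify the short-session limit of the chain, and bound the latency of every stable configuration in terms of it (Theorem 2).
- We determine the joint steady state of this limit for every $N\ge 2$ (Theorem 3, the main result), together with the latency distribution and its mean.
- We derive the resulting heavy-traffic trade-off of the $N$-confirmation rule (Theorem 4).

The determinant formula is exact only in the short-session limit. At positive session length we obtain inequalities and limits, but no closed form.

Several tools are borrowed. Determinants whose rows are successive derivatives at different points appear in the work of Schütz [13] and Warren [14] on interacting particles. Our columns solve a higher-order version of the pantograph equation [15]. The proof of Theorem 1 uses the idea of supermodular comparison [16].

Section II describes the model, and Section III evaluates the cost of a confirmation. Section IV derives the short-session limit, which Section V solves. Section VI treats the trade-off and Section VII concludes. Table I lists the main symbols.

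**Table I. Main symbols**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $\lambda^a=1/T^a$ | Request rate | $s$ | Number of links |
| $\lambda^b=1/T^b$ | Block rate | $N=n+1$ | Required confirmations |
| $\lambda^c=1/T^c$ | Service rate of a link | $\rho=1/q=\lambda^a/(s\lambda^c)$ | Traffic intensity |
| $\Phi$ | $\{\lambda^a,\lambda^b,\lambda^c,s\}$ | $F_N,\ \ell_N$ | Short-session latency law and mean |

## II. B-RAN Queuing Model

### A. Access Workflow

We use the model of [2]. Requests and blocks arrive as independent Poisson processes, and block size is unlimited. The first block after a request arrives gives it one confirmation, and each later block gives one more. With $N$ confirmations, the request joins a first-come-first-served queue for $s$ links with independent exponential service times. We assume $0<\rho<1$ throughout.

The state is $(i_0,\dots,i_{N-1},j)$. Here $i_k$ counts requests with $k$ confirmations, and $j$ counts confirmed requests that are waiting or in service. Services end at rate $\lambda^c_j=\min(j,s)\lambda^c$. The latency $\mathsf D$ is the steady-state time from arrival to the start of service, and $\mathsf L(N,\Phi)=\mathbb E\mathsf D$.

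### B. Construction of the Steady State

We look backward from time $0$, following Loynes [17]. Let blocks occur at $-\sigma_1>-\sigma_2>\cdots$ and put $\sigma_0=0$. The gaps $U_m=\sigma_m-\sigma_{m-1}$ are independent exponentials with mean $T^b$. Let $A(t)$ count the requests in $(-t,0]$, and put $B_m=A(\sigma_m)-A(\sigma_{m-1})$. Then $i_k=B_{k+1}$, and batch $B_{m+N}$ becomes confirmed at time $-\sigma_m$.

Services are driven by a Poisson clock of rate $s\lambda^c$. Each tick has an independent uniform mark in $\{1,\dots,s\}$ and ends a service if its mark is at most $j$. Let $R(t)$ count the ticks in $(-t,0]$.

Let $J_N^{(r)}$ be the value of $j$ at time $0$ when only the batches confirmed at $-\sigma_r,\dots,-\sigma_1$ are admitted. It increases with $r$ to a limit $J_N$, whose mean is finite by Appendix A. The steady state is $(B_1,\dots,B_N,J_N)$. On average $\lambda^a/\lambda^c$ links are busy, so Little's law gives

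$$\mathsf L(N,\Phi)=NT^b+W_N,\qquad W_N=T^a\,\mathbb E(J_N-s)^+=T^a\,\mathbb EJ_N-T^c. \tag{2}$$

Rule (1) asserts that $W_N$, the mean wait for a link, does not depend on $N$.

## III. Cost of a Confirmation

Let $\pi$ be the probability distribution on $\{0,1,2,\dots\}$ with

$$\pi_j\ \propto\ \prod_{i=0}^{j-1}\frac{\lambda^a(\lambda^b+\lambda_i^c)}{(\lambda^a+\lambda^b)\lambda^c_{i+1}}. \tag{3}$$

**Theorem 1.** *For every $\Phi$ with $\rho<1$ and every $N\ge1$,*

$$\mathsf L(N+1,\Phi)>\mathsf L(N,\Phi)+T^b.$$

*Moreover, $W_N$ increases to $W_\infty=T^a\sum_j(j-s)^+\pi_j<\infty$.*

*Proof.* See Appendix A. ∎

With one confirmation, a large batch tends to find the links drained by the long gap that produced it. Each further confirmation weakens this compensation. In the limit, batch sizes are independent of the gaps that precede their release.

**Corollary 1.** *Rule (1) is a strict underestimate for every $N\ge2$. If $s=1$ and $\lambda^b>\lambda^c$, the upper bound*

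$$\frac1{\lambda^b-\lambda^a}+\frac{\rho}{\lambda^c-\lambda^a}+\frac{N-1}{\lambda^b}$$

*of [2, Sec. V-B] also fails for all sufficiently large $N$.*

*Proof.* The first claim is immediate. For $s=1$, (3) gives

$$W_\infty=\frac{\rho}{\lambda^c-\lambda^a}+\frac{\lambda^aT^b}{\lambda^c-\lambda^a}.$$

The stated bound minus $NT^b$ is the same expression with $\lambda^b$ in place of $\lambda^c$ in the last denominator, and so is smaller. ∎

## IV. Short-Session Model

When $T^c\ll T^b$, many requests arrive per block, and the randomness of block generation dominates the latency. With $q=1/\rho$, define

$$V=\frac1{T^b}\sup_{m\ge0}\,(\sigma_{m+N}-q\sigma_m),\qquad F_N(x)=\Pr\{V\le x\},\qquad \ell_N(\rho)=\mathbb EV. \tag{4}$$

The law of $V$ depends only on $N$ and $\rho$. Let $\Gamma_N$ be a sum of $N$ independent unit exponentials. Since $\sigma_{m+N}-\sigma_m$ is independent of $\sigma_m$, a union bound over $m$ gives

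$$\Pr\{V>x\}\le\Pr\{\Gamma_N>x\}+\frac{\mathbb E(\Gamma_N-x)^+}{q-1}. \tag{5}$$

In particular, $\ell_N(\rho)$ is finite.

**Theorem 2.** *For every $\Phi$, every $N$, and every $\delta>0$ with $(1+\delta)^2\rho<1$,*

$$T^b\ell_N(\rho)-T^c\ \le\ \mathsf L(N,\Phi)\ \le\ (1+\delta)\,T^b\,\ell_N\big((1+\delta)^2\rho\big)+\Big(\frac1\delta+\frac12\Big)T^a. \tag{6}$$

*Let $T^c/T^b\to0$ with $N$ and $\rho$ fixed and $s$ varying arbitrarily. Then $\mathsf D/T^b$ converges in law to $V$, and $\mathsf L(N,\Phi)/T^b\to\ell_N(\rho)$. In addition,*

$$\frac{T^a}{T^b}\Big(i_0,\dots,i_{N-1},\ \sum_{k<N} i_k+j\Big)\ \Longrightarrow\ \Big(\frac{U_1}{T^b},\dots,\frac{U_N}{T^b},\ V\Big).$$

*Proof.* See Appendix B. ∎

**Corollary 2.** *Fix $N$, $\rho$, $T^b$ and $T^c$, and let $s\to\infty$. Every limit point of $\mathsf L(N,\Phi)$ lies in $[T^b\ell_N(\rho)-T^c,\ T^b\ell_N(\rho)]$.*

*Proof.* Here $T^a=T^c/(\rho s)\to0$. Take this limit in (6) and then let $\delta\to0$. The right-continuity of $\ell_N$ is shown in Appendix B. ∎

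## V. Latency Analysis of B-RAN

In this section $T^b=1$ and $n=N-1\ge1$.

### A. Steady-State Analysis

For $j=1,\dots,n$, define

$$y_j(t;\zeta)=\sum_{m\ge0}\zeta^m\,q^{-nm(m-1)/2-(j-1)m}\,\frac{t^{j-1+nm}}{(j-1+nm)!}. \tag{7}$$

These are the fundamental solutions of $y^{(n)}(qt)=\zeta y(t)$. Put $\varepsilon_k(t)=e^{-q^kt}$. For $\mathbf t=(t_1,\dots,t_N)$, let $\Delta_k(\mathbf t;\zeta)$ be the $N\times N$ determinant whose $i$th row is

$$\big(y_1^{(i-1)}(t_i;\zeta),\ \dots,\ y_n^{(i-1)}(t_i;\zeta),\ \varepsilon_k^{(i-1)}(t_i)\big).$$

Writing $[\zeta^k]$ for the coefficient of $\zeta^k$, set

$$\Psi(\mathbf t)=\sum_{k\ge0}c_k\,[\zeta^k]\Delta_k(\mathbf t;\zeta),\qquad c_k=(-1)^{n(k+1)}q^{nk(k-1)/2}. \tag{8}$$

**Theorem 3.** *Let $N\ge2$, $0<\rho<1$, $x>0$ and $\tau=x/(q-1)$. Then*

$$F_N(x)=e^{\tau}\,\Psi(\tau,\dots,\tau). \tag{9}$$

*More generally, for $u_1,\dots,u_N\ge0$ with $u_1+\dots+u_N\le x$,*

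$$\Pr\{U_1\in du_1,\dots,U_N\in du_N,\ V\le x\}=e^\tau\,\Psi(\tau+u_1,\ \tau+u_1+u_2,\ \dots,\ \tau+u_1+\dots+u_N)\,d\mathbf u. \tag{10}$$

*Outside this simplex the probability is zero. The series converge absolutely.*

*Proof.* Let $\Omega=\{\mathbf t:0<t_1\le\dots\le t_N\le qt_1\}$. Extend $\mathbf t\in\Omega$ to an infinite sequence by adding independent unit exponential increments. Define

$$h(\mathbf t)=\Pr\{t_{m+N}\le qt_m\text{ for all }m\ge1\}.$$

The inequality $\sigma_{m+N}-q\sigma_m\le x$ is the same as $\tau+\sigma_{m+N}\le q(\tau+\sigma_m)$. Hence $F_N(x)=h(\tau,\dots,\tau)$, and

$$\Pr\{V\le x\mid U_1,\dots,U_N\}=\mathbf 1\{\sigma_N\le x\}\,h(\tau+\sigma_1,\dots,\tau+\sigma_N).$$

The density of $(U_1,\dots,U_N)$ is $e^{-\sum u_i}$. Both (9) and (10) therefore follow once we show that $h$ equals $f(\mathbf t):=e^{t_N}\Psi(\mathbf t)$ on $\Omega$.

*Step 1: Size of the terms.* At $\zeta=0$ we have $y_j=t^{j-1}/(j-1)!$, so the matrix is upper triangular. The term $k=0$ of (8) is thus $e^{-t_N}$.

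For general $k$, insert (7) and expand the determinant. At most $(k+1)^n$ choices of monomials contribute to $[\zeta^k]$, each of total degree at most $n(n-1)/2+nk$. On $\Omega$, the sum of the absolute values of all products in the $k$th term is therefore at most

$$N!\,(k+1)^n\,q^{nk(k+1)/2}\,(1+qt_1)^{n(n-1)/2+nk}\,e^{-q^kt_1}.$$

Fix $t_*>0$. For all large $k$ and all $t>0$,

$$(1+qt)^{n(k-1)}e^{-(q^k-q)t}\le e^{-q^kt/2},$$

and for each remaining $k\ge1$ the left side is bounded in $t$. So (8) converges absolutely and locally uniformly on $\Omega$, and

$$|f(\mathbf t)-1|\le C\,(1+t_1)^{n(n+1)/2}\,e^{-(qt_1-t_N)}\qquad(\mathbf t\in\Omega,\ t_1\ge t_*), \tag{11}$$

where $C$ depends only on $n$, $q$ and $t_*$.

*Step 2: The balance equation.* For a function $G$ on $\Omega$, define

$$KG(\mathbf t)=\int_{t_N}^{qt_1}G(t_2,\dots,t_N,u)\,du.$$

We show that $K\Psi=\Psi$. For $\zeta\ne0$, put

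$$w_j=y_{j+1}(\cdot\,;q\zeta)\quad(j<n),\qquad w_n=\frac{y_1(\cdot\,;q\zeta)}{q\zeta}.$$

Comparing coefficients in (7) gives

$$w_j'(t)=y_j(t;\zeta),\qquad y_j^{(n-1)}(qt;\zeta)=w_j^{(n)}(qt)=q\zeta\,w_j(t).$$

Only the last row of $\Delta_k(t_2,\dots,t_N,u;\zeta)$ depends on $u$. Integration turns it into the row of $(n-1)$th derivatives at $qt_1$, minus the same row at $t_N$. The subtracted row equals row $n$ of the matrix, so it drops out. Moving the last row to the top, we get

$$K\Delta_k(\mathbf t;\zeta)=(-1)^n\det\begin{pmatrix}q\zeta\,w_1(t_1)&\cdots&q\zeta\,w_n(t_1)&(-q^k)^{n-1}\varepsilon_{k+1}(t_1)\\ w_1'(t_2)&\cdots&w_n'(t_2)&-q^{-k}\varepsilon_k'(t_2)\\ \vdots&&\vdots&\vdots\\ w_1^{(n)}(t_N)&\cdots&w_n^{(n)}(t_N)&-q^{-k}\varepsilon_k^{(n)}(t_N)\end{pmatrix}.$$

Passing from the columns $w_j$ to the columns $y_j(\cdot\,;q\zeta)$ produces the factor $(-1)^{n-1}/(q\zeta)$.

Expand $\Delta_k$ along its last column as $\Delta_k^{\rm top}+\Delta_k^{\rm low}$, where $\Delta_k^{\rm top}$ is the term containing $\varepsilon_k(t_1)$. Expand the displayed determinant in the same way. The factor $q\zeta$ of the first row occurs in every cofactor except the top one, so

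$$K\Delta_k(\mathbf t;\zeta)=q^{-k}\Delta_k^{\rm low}(\mathbf t;q\zeta)+(-1)^nq^{k(n-1)}\,\frac{\Delta_{k+1}^{\rm top}(\mathbf t;q\zeta)}{q\zeta}.$$

Extract the coefficient of $\zeta^k$ and use $c_{k+1}=(-1)^nq^{nk}c_k$. This yields

$$K\big(c_k[\zeta^k]\Delta_k\big)=c_k[\zeta^k]\Delta_k^{\rm low}+c_{k+1}[\zeta^{k+1}]\Delta_{k+1}^{\rm top}.$$

By Step 1 we may sum over $k$, which gives $K\Psi=\Psi-c_0[\zeta^0]\Delta_0^{\rm top}$. The last term vanishes, because $y_1(\cdot\,;0)=1$ contributes a zero column to the top cofactor.

*Step 3: Identification.* The equation $K\Psi=\Psi$ says that

$$f(\mathbf t)=\mathbb E\big[\mathbf 1\{t_{N+1}\le qt_1\}\,f(t_2,\dots,t_{N+1})\big].$$

Let $E_m$ be the event that $t_{l+N}\le qt_l$ for all $l\le m$. Iterating,

$$f(\mathbf t)=\mathbb E\big[\mathbf 1_{E_m}f(t_{m+1},\dots,t_{m+N})\big].$$

On $E_m$ we have $qt_{m+1}-t_{m+N}\ge0$, so the exponent in (11) may be halved. For $m\ge n$, the difference $t_{m+N}-t_{m+1}$ has the law of $\Gamma_n$ and is independent of $t_{m+1}$. Since $\mathbb Ee^{\Gamma_n/2}=2^n$,

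$$|f(\mathbf t)-\Pr\{E_m\}|\le 2^nC\;\mathbb E\big[(1+t_{m+1})^{n(n+1)/2}e^{-(q-1)t_{m+1}/2}\big].$$

The right side tends to zero by bounded convergence, while $\Pr\{E_m\}\to h(\mathbf t)$. Hence $f=h$. ∎

For $N=1$, the same steps apply to $\Psi=\sum_k(-q)^k\varepsilon_k/\prod_{i=1}^k(q^i-1)$. This is the single-server correlated queue of [8], [9].

### B. Latency Distribution and Mean

At equal arguments the determinants can be evaluated. For $\mathbf m\in\mathbb Z_+^n$, put $k=m_1+\dots+m_n$ and $a_j=j-1+nm_j$. Define

$$\kappa_{\mathbf m}=(-1)^{nk}\,q^{\,n\sum_{i<j}m_im_j-\sum_j(j-1)m_j}\ \frac{\prod_{i<j}(a_j-a_i)}{\prod_ja_j!},$$

and define $p_{\mathbf m,l}$ by

$$\prod_{j=1}^n(a_j-z)=\sum_{l=0}^np_{\mathbf m,l}\;z(z-1)\cdots(z-l+1).$$

**Corollary 3.** *For $N\ge2$, $0<\rho<1$ and $\tau=x/(q-1)>0$,*

$$F_N(x)=\sum_{\mathbf m}\kappa_{\mathbf m}\sum_{l=0}^np_{\mathbf m,l}\,(-q^k)^l\,\tau^{nk-n+l}\,e^{-(q^k-1)\tau}, \tag{12}$$

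$$\ell_N(\rho)=-(q-1)\sum_{\mathbf m\ne\mathbf 0}\kappa_{\mathbf m}\sum_{l=0}^np_{\mathbf m,l}\,\frac{(-q^k)^l\,(nk-n+l)!}{(q^k-1)^{nk-n+l+1}}. \tag{13}$$

*For fixed $N$ and $\rho$, as $x\to\infty$,*

$$1-F_N(x)=e^{-x}\Big(\sum_{l=0}^{n-1}\frac{x^l}{l!}+\frac{x^n}{(1-\rho)\,n!}\Big)+O\big(x^{2n}e^{-(1+q)x}\big). \tag{14}$$

*Proof.* See Appendix C. ∎

By (14), a distant deadline is missed asymptotically $1/(1-\rho)$ times as often as the confirmation time alone would suggest. For two confirmations the formulas read

$$F_2(x)=\sum_{k\ge0}\frac{(-1)^k}{k!}\,\tau^{k-1}(k+q^k\tau)\,e^{-(q^k-1)\tau},\qquad \ell_2(\rho)=(q-1)\sum_{k\ge1}\frac{(-1)^{k-1}(2q^k-1)}{(q^k-1)^{k+1}}.$$

**Verification.** The event $V\le x$ forces $\sigma_{2N}\le(1+q)x$, so the low powers of $\tau$ in (12) must cancel. For $N=3$, the terms with $k\le1$ contribute

$$-\tfrac12(q-1)\tau^2+\tfrac16(q^3-3q+2)\tau^3+O(\tau^4).$$

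The terms with $k=2$ contribute the negative of this through order $\tau^3$, as required.

At $\rho=0.5$ the series give $\ell_1\approx1.607$, $\ell_2\approx2.747$ and $\ell_3\approx3.821$. At $\rho=0.8$ they give $\ell_1\approx2.389$ and $\ell_2\approx3.755$. At that load the second confirmation costs about $1.37$ block times, in agreement with Theorem 1.

## VI. Latency-Security Trade-off

Consider the alternative history attack of [2], with relative mining rate $\beta\in(0,1)$ and an attacker who never gives up. By [2, Cor. 2], its success probability is

$$\mathsf S(N,\beta)=\mathbb E\,\beta^{(N+1-Y)^+},$$

where $Y$ counts the failures before the $N$th success in trials with success probability $1/(1+\beta)$. In the short-session limit, the trade-off points of the $N$-confirmation rule are exactly $(T^b\ell_N(\rho),\mathsf S(N,\beta))$. The next theorem shows that correcting (1) can change them at leading order.

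Put $I=\ln\frac{(1+\beta)^2}{4\beta}$. For $\alpha>0$, let $\xi(\alpha)$ be the root above $1$ of $\xi-1-\ln\xi=\alpha$.

**Theorem 4.** *Fix $\beta\in(0,1)$. Let $\epsilon\to0$ and $\rho\to1$ with $\ln(1-\rho)/\ln\epsilon\to a\in(0,\infty)$. Let $N$ be the least integer with $\mathsf S(N,\beta)\le\epsilon$. Then*

$$\ell_N(\rho)\sim\frac{\xi(aI)}{I}\,\ln\frac1\epsilon,\qquad\text{whereas}\qquad \ell_1(\rho)+N-1\sim\frac{1+aI}{I}\,\ln\frac1\epsilon .$$

*Proof.* See Appendix D. ∎

The ratio of the two expressions is $\xi/(\xi-\ln\xi)$. It is largest at $\xi=e$, where it equals $e/(e-1)\approx1.58$. By Theorem 2, there are finite configurations whose latency exceeds the prediction (1) by a factor arbitrarily close to this value. High utilization and strong security therefore cost more together than the sum of their separate costs.

## VII. Conclusions

In every stable configuration of the B-RAN model, a confirmation costs more than one block time, because it also lengthens the queue for links. For short sessions we obtained the steady state exactly, at every confirmation depth and every load below one. That solution bounds the latency for sessions of any length and corrects the latency-security trade-off. An exact steady state for $N\ge2$ at positive session length remains open.

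## Appendix

### A. Proof of Theorem 1

Let $X^z_t$ be the pure-death process with rates $\lambda^c_j$ started from $z$. Write $P_tf(z)=\mathbb Ef(X^z_t)$ and $\nabla f(z)=f(z+1)-f(z)$.

**Lemma 1.** *The operator $P_t$ preserves each of the following classes: increasing functions, strictly increasing functions, and increasing convex functions. If $f$ is increasing and $b\ge0$, then*

$$P_tf(z+b)\le\mathbb Ef(X_t^z+b).$$

*This inequality is strict if $f$ is strictly increasing, $b\ge1$ and $t>0$.*

*Proof.* Give the added customers the lowest preemptive priority, which does not change the law of the total. With one added customer,

$$\nabla P_tf(z)=\mathbb E\Big[\nabla f(X_t^z)\exp\Big(-\lambda^c\int_0^t\mathbf 1\{X^z_u<s\}\,du\Big)\Big]. \tag{15}$$

Under the clock coupling, $X^z$ is pathwise increasing in $z$. The three preservation claims follow. With $b$ added customers, the total is at most $X_t^z+b$. It is smaller with positive probability when $b\ge1$ and $t>0$. ∎

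*Interpolation.* Fix $r$. Start from an empty queue, and for $m=r,\dots,1$ add $b_m$ customers and then serve for time $U_m$. Put $b_m=0$ for $m>r$.

In system $i\in\{1,\dots,r+1\}$, the batches $b_1,\dots,b_r$ are independent Poisson variables given the gaps. The mean of $b_m$ is $\lambda^aU_{m+N}$ for $m<i$ and $\lambda^aU_{m+N+1}$ for $m\ge i$. Let $g_i$ be the expected final content. Then

$$g_{r+1}=\mathbb EJ_N^{(r)},\qquad g_1=\mathbb EJ_{N+1}^{(r)}.$$

We show that $g_i\ge g_{i+1}$.

Put $j=i+N$. The two systems differ only in $b_i$, which is tied to $U_{j+1}$ in system $i$ and to $U_j$ in system $i+1$. No other batch is tied to either gap. Condition on the following:

- all other gaps and batches;
- the content at the start of gap $j+1$, after $b_{j+1}$ is added;
- the unordered pair $\{U_j,U_{j+1}\}=\{u,v\}$, where $u>v$.

The two orders of $u$ and $v$ remain equally likely.

Let $\phi(z)$ be the expected final content given content $z$ just after $b_i$ is added. It arises from the identity function by shifts and operators $P_t$, so it is increasing and convex. Therefore

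$$\psi(z)=\mathbb E\,\phi\big(z+\mathrm{Poi}(\lambda^au)\big)-\mathbb E\,\phi\big(z+\mathrm{Poi}(\lambda^av)\big)$$

is increasing. Let $\chi(z)$ be the expected value of $\psi$ at the content just before $b_i$ is added, given content $z$ at the end of gap $j$. By Lemma 1, $\chi$ is increasing too.

The conditional difference between systems $i$ and $i+1$ is

$$d=\tfrac12\big(\mathbb E\chi(Z_1)-\mathbb E\chi(Z_2)\big).$$

Here $Z_1$ results from serving for time $u$, adding $b_j$, and serving for time $v$. The variable $Z_2$ results from the same operations with $u$ and $v$ exchanged. Both procedures begin with service for time $v$. If the content is then $z$, the two expectations are

$$\mathbb E\,(P_v\chi)(X^z_{u-v}+b_j)\qquad\text{and}\qquad P_{u-v}(P_v\chi)(z+b_j).$$

Lemma 1 gives $d\ge0$. Hence $\mathbb EJ_N^{(r)}$ is nondecreasing in $N$.

*The limit.* For $N\ge r$, the admitted batches are independent of $U_1,\dots,U_r$. They are independent of each other, with $\Pr\{b_m\ge l\}=p^l$, where $p=\lambda^a/(\lambda^a+\lambda^b)$. So $J_N^{(r)}$ has the law of $J_\infty^{(r)}$, the corresponding variable in the $\mathrm M^X/\mathrm M/s$ queue with these batches.

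The level-crossing equations of that queue are

$$\lambda^c_{j+1}\pi_{j+1}=\lambda^b\sum_{i\le j}\pi_i\,p^{j+1-i}.$$

They reduce to $\lambda^c_{j+1}\pi_{j+1}=p(\lambda^b+\lambda^c_j)\pi_j$, which is (3). The tail of $\pi$ is geometric because $\rho<1$. By the construction of Section II-B, $\mathbb EJ_\infty^{(r)}\uparrow\sum_jj\pi_j$. Monotonicity in $N$ now gives

$$\mathbb EJ_\infty^{(N)}\le\mathbb EJ_N\le\sum_jj\pi_j<\infty.$$

The batch queue also has $\lambda^a/\lambda^c$ busy links on average, so $W_N\uparrow W_\infty$.

*Strictness.* Take $i=1$, so that $\phi=P_{U_1}\mathrm{id}$. By (15), $\nabla\phi$ is nondecreasing, is everywhere below $1$, and tends to $1$. It follows that $\psi$, $\chi$ and $P_v\chi$ are strictly increasing. By Lemma 1, $d>0$ whenever $b_{N+1}\ge1$, an event of positive probability.

For $r>N$, the quantity $d$ depends on $r$ only through the content at the start of gap $N+2$. This integer increases with $r$ and has bounded mean, so it is eventually constant. Fatou's lemma gives $\liminf_r(g_1-g_2)>0$. Thus $\mathbb EJ_{N+1}>\mathbb EJ_N$, and (2) completes the proof. ∎

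### B. Proof of Theorem 2

Take $T^b=1$. Let $X=B_1+\dots+B_N+J_N$ be the number of requests in the system, and let $Q$ be the number not yet in service.

Compare with the system in which every tick ends a service whenever a confirmed request is present. By Lindley's recursion, that system contains

$$H=\sup_{m\ge0}\big[A(\sigma_{m+N})-R(\sigma_m)\big]$$

requests. In the original system every tick is effective when $j\ge s$. Induction over events gives $H\le X\le H+s-1$, and hence $H-s\le Q\le H$.

Jensen's inequality, applied conditionally on the blocks, gives $\mathbb EH\ge\lambda^a\ell_N(\rho)$. Since $\mathsf L=T^a\mathbb EX-T^c$, this proves the lower bound in (6).

For the upper bound, put

$$\eta_1=\sup_{t\ge0}\big[A(t)-(1+\delta)\lambda^at\big],\qquad \eta_2=\sup_{t\ge0}\Big[\frac{s\lambda^ct}{1+\delta}-R(t)\Big].$$

Kingman's inequality [18] states that a random walk with step mean $-\mu<0$ and step variance $v$ has expected maximum at most $v/(2\mu)$. Applying it on ever finer time grids gives

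$$\mathbb E\eta_1\le\frac1{2\delta},\qquad \mathbb E\eta_2\le\frac{1+\delta}{2\delta}.$$

Let $V_\delta$ denote (4) at intensity $(1+\delta)^2\rho$. Then

$$T^aH\le(1+\delta)V_\delta+T^a(\eta_1+\eta_2). \tag{16}$$

Since $\mathsf L=T^a\mathbb EQ\le T^a\mathbb EH$, the upper bound follows.

Because $\sigma_m/m\to1$, almost surely only finitely many $m$ matter in $V_\delta$, uniformly for small $\delta$. So $V_\delta\downarrow V$ as $\delta\downarrow0$, and $\ell_N$ is right-continuous by dominated convergence.

Now let $T^c\to0$. Then $sT^a=T^c/\rho\to0$, and (6) gives convergence of the mean. By the law of large numbers, in probability,

$$T^aB_m\to U_m,\qquad T^a\big[A(\sigma_{m+N})-R(\sigma_m)\big]\to\sigma_{m+N}-q\sigma_m$$

for each $m$. Together with (16), this shows $T^aH\to V$ in probability. The same then holds for $T^aX$ and $T^aQ$, which proves the joint convergence.

Finally, $Q\ge l$ exactly when the $l$th most recent request is still waiting, and its latency does not depend on later arrivals. So $Q$ is mixed Poisson with mean $\lambda^a\mathsf D$; this is the distributional form of Little's law [19]. For $z>0$,

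$$\mathbb Ee^{-zT^aQ}=\mathbb E\exp\big(-\lambda^a(1-e^{-zT^a})\mathsf D\big),$$

and $\lambda^a(1-e^{-zT^a})\to z$. Thus $\mathsf D\Rightarrow V$. ∎

### C. Proof of Corollary 3

Insert (7) into (9). The term indexed by $\mathbf m$ is the Wronskian of $\tau^{a_1}/a_1!,\dots,\tau^{a_n}/a_n!,\varepsilon_k(\tau)$, multiplied by

$$(-1)^{n(k+1)}\,q^{\,n\sum_{i<j}m_im_j-\sum_j(j-1)m_j}\,e^\tau.$$

Let $\theta=\tau\,d/d\tau$, so that $\tau^l(d/d\tau)^l=\theta(\theta-1)\cdots(\theta-l+1)$. Multiply row $i$ of the Wronskian by $\tau^{i-1}$ and reduce the rows to powers of $\theta$. The Vandermonde formula then evaluates the Wronskian as

$$\frac{\prod_{i<j}(a_j-a_i)}{\prod_ja_j!}\ \tau^{n(k-1)}\prod_j(\theta-a_j)\,\varepsilon_k(\tau).$$

This gives (12). The term $\mathbf m=\mathbf 0$ equals $1$, and (13) follows by integrating $1-F_N$ term by term. The interchange is valid because the absolute contributions to (13) with a given $k$ total at most $q^{-nk^2/2}e^{O(k\ln k)}$.

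For $k=1$, suppose $m_{i+1}=1$, where $0\le i<n$. Then

$$\kappa_{\mathbf m}=-\frac{(-\rho)^i}{n!}\binom{n-1}{i},\qquad \prod_j(a_j-z)=\prod_{0\le l<n}(l-z)+n\prod_{0\le l<n,\ l\ne i}(l-z).$$

When we sum over $i$, the second products form the Lagrange interpolant of $\rho^z$ at $0,\dots,n-1$. Writing that interpolant in Newton's form gives

$$\sum_{k=1}\kappa_{\mathbf m}\prod_j(a_j-z)=-(-1)^n(1-\rho)^{n-1}\binom zn-\sum_{l<n}(\rho-1)^l\binom zl,$$

where the sum on the left is over the $\mathbf m$ with $k=1$. Now use $\binom\theta l\varepsilon_1=(-q\tau)^l\varepsilon_1/l!$ and $(1-\rho)q\tau=x$. This yields the main term of (14). The terms with $k\ge2$ sum to $O(\tau^{2n}e^{-(q^2-1)\tau})$, by the argument of Step 1 applied to (12). ∎

### D. Proof of Theorem 4

The exponent of $\mathsf S$ is known (see [20]), and we recall the argument. With $r=2\beta/(1+\beta)$,

$$\beta\binom{2N-1}{N}\frac{\beta^N}{(1+\beta)^{2N}}=\beta\Pr\{Y=N\}\le\mathsf S(N,\beta)\le\mathbb E\,r^{N-Y}=e^{-NI}.$$

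Hence $N\sim\ln(1/\epsilon)/I$, and $N^{-1}\ln\frac1{1-\rho}\to\alpha:=aI$. It remains to prove that $\ell_N/N\to\xi(\alpha)$ and $\ell_1/N\to\alpha$.

For $z>1$ and $\omega=1-1/z$, Chernoff's bound gives

$$\Pr\{\Gamma_N>Nz+y\}\le e^{-N(z-1-\ln z)-\omega y}\qquad(y\ge0).$$

Integrating (5), we obtain

$$\mathbb E(V-Nz)^+\le e^{-N(z-1-\ln z)}\Big(\frac1\omega+\frac1{\omega^2(q-1)}\Big).$$

This tends to zero when $z>\xi(\alpha)$, so $\limsup\ell_N/N\le\xi(\alpha)$.

For the lower bound, take $T^b=1$ and $M=1+\lfloor1/(N(q-1))\rfloor$. Then

$$V\ge\max_{0\le i<M}\big(\sigma_{(i+1)N}-\sigma_{iN}\big)-(q-1)\sigma_{(M-1)N}. \tag{17}$$

The subtracted term has mean at most $1$. The maximum is over $M$ independent copies of $\Gamma_N$, and $(\ln M)/N\to\alpha$. For $1<z<\xi(\alpha)$, Cramér's theorem gives $M\Pr\{\Gamma_N>Nz\}\to\infty$. The maximum then exceeds $Nz$ with probability tending to one, so $\liminf\ell_N/N\ge\xi(\alpha)$.

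For one confirmation, (5) gives $\ell_1\le1+\ln\frac1{1-\rho}$, and (17) gives $\ell_1\ge\ln\frac1{q-1}-1$. Thus $\ell_1/N\to\alpha$. ∎
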